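\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hy}{\hat y}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\loss}{\mathrm{loss}}

\title{Sparse Altruism Suffices in Concave Networked Public Goods Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Altruism can repair the incentives to provide a public good, but the obvious repair needs one altruistic tie for every externality. We ask how many ties are needed if the principal does not know the payoffs and cannot choose the equilibrium. We consider networked public goods games with continuous investments. Each payoff lies in $[0,1]$ and is a concave, continuously differentiable function of the agent's own investment and a weighted average of her neighbors' investments. For every externality network and every $\epsilon>0$, we construct a single symmetric, weighted altruism network of average degree $O(1/\epsilon^2)$ under which every pure Nash equilibrium of every such game is within $\epsilon$ of the optimal welfare per agent. The bound is independent of the number $n$ of agents, of their degrees, and of the slopes of the payoffs. It is optimal on every regular graph of sufficiently large degree. On such graphs the ties have weights far above $1$, and we show that this is unavoidable. With $O((\log n)/\epsilon)$ further ties per agent, the guarantee extends to correlated equilibria and to externalities of both signs. For binary investments and separable concave benefits, it holds up to an additive curvature term, whereas non-concave benefits can require $\Omega(n^2)$ ties.
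\end{abstract}

\section{Introduction}

A commuter who takes precautions against an infection protects thousands of people, each by a small amount. The same is true of a firm that secures its computers or a household that limits its pollution. If these actors valued the well-being of everyone they affect as they value their own, their incentives would agree with those of society. But nobody can maintain thousands of close relationships. A principal who hopes to promote the common good by building altruistic ties has to make do with a few ties per person.

\citet{YKV} introduced the problem of designing such ties. Their principal knows all payoffs and has a target investment profile. He modifies an altruism network at minimum cost so that the target becomes one of the equilibria, and he then recommends it to the agents. In this formulation altruism acts much like a subsidy, since it has to satisfy one linear inequality per agent. They close with a structural question: for a broad class of games, should the altruism network be aligned with the network of externalities, and in what sense? They also ask what happens when the capacity for altruism is limited.

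We approach these questions from the main advantage that altruism has over a subsidy. An agent who cares about someone responds to that person's actual needs, even when the principal has never learned them. We therefore consider a principal who knows only who affects whom, and in what proportions. He commits to one altruism network. An adversary then picks the payoffs and the equilibrium. Can a bounded number of ties per agent protect welfare against this adversary, however large and dense the externality network is?

We show that it can. Suppose that investments are continuous, and that payoffs are concave, continuously differentiable, non-decreasing in the neighbors' investments, and normalized to $[0,1]$. For every externality network, a simple sampling procedure gives a symmetric altruism network with $O(k)$ ties per agent on average, under which all pure Nash equilibria of all these games lose $O(1/\sqrt k)$ welfare per agent (Theorem~\ref{th:main}). On every regular graph of degree at least $256k$, no network of average degree $k$ does better by more than a constant factor, even if it is asymmetric and the principal picks the equilibrium (Theorem~\ref{th:lower}). Thus $\Theta(1/\epsilon^2)$ ties per agent are necessary and sufficient for a loss of $\epsilon$ per agent. At an additional loss of $O((\log n)/k)$ per agent, the same network handles correlated equilibria, the outcomes of gradient learning, and concave games with both positive and negative externalities.

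For binary investments, we obtain the $O(1/\sqrt k)$ bound for separable concave benefits, plus a term that measures how abruptly marginal benefits change (Theorem~\ref{th:binary}). Such a term is needed even if everyone is fully altruistic. Without concavity, a near-optimal pure equilibrium can require $\Omega(n)$ ties per agent (Proposition~\ref{pr:threshold}).

These results give a precise meaning to alignment. When marginal benefits lie in $[0,1]$, the worst-case loss of any altruism network equals a cut distance between the externalities that agents perceive and the true ones (Proposition~\ref{pr:exact}). So the two networks must agree in aggregate, but need not agree edge by edge. In our construction, an agent is most \emph{likely} to care about those with whom she interacts most. She cares most \emph{strongly} about a few people whom she barely affects, because each of them stands in for many others. The weights are consequently large: about $d/k$ on a $d$-regular graph. Theorem~\ref{th:lower} shows that this cannot be avoided. Altruism can be concentrated on few people, but its total weight cannot be reduced.

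\paragraph{Related Work}
Three lines of research are relevant: altruism design, the inefficiency of equilibria with altruistic players, and graph sparsification.

The closest work is that of \citet{YKV}, whose linear model of altruism goes back to \citet{Led}. \citet{MD} refine their complexity results for special classes of graphs. \citet{WDLL} compute reward transfers that resolve a given social dilemma. In all of these design problems the payoffs are known. Continuous public goods games on networks were introduced by \citet{BK}.

A second line takes altruism as given and bounds the price of anarchy \citep{CKKS,ABKS,RS13}, or asks how much uniform altruism makes an optimum stable \citep{AS}. It is a standard observation that full altruism makes every optimum an equilibrium; see, e.g., \citet{KS}. We are not aware of an earlier guarantee of near-optimal welfare from a bounded number of ties per agent on arbitrary networks. Our use of first-order deviations to cover correlated equilibria follows the local smoothness method of \citet{RSch}; see also \citet{Zhang}.

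Finally, sampling edges and weighting them by inverse probabilities is the method of \citet{BenK}, and $O(n/\epsilon^2)$ edges suffice to preserve all cuts of a graph \citep{BSS}. \citet{BST} study additive versions. \citet{PO} compare games on sampled networks with their graphon limits under a contraction condition. These results do not give ours. We sample only the altruism, while the externalities stay dense. Moreover, marginal benefits are unbounded, and we show in Section~\ref{sec:exact} that a small additive error on all cuts is then compatible with a constant loss per agent. Our main tool is a chi-square inequality that holds for all investment profiles simultaneously (Lemma~\ref{lem:chi}). The division into light and heavy terms in its proof is in the spirit of \citet{FKS} and \citet{FO}.

\section{Networked Games and Altruism}\label{sec:model}

We first describe the games and then add altruism. Binary investments are treated in Section~\ref{sec:binary}. All constants hidden by $O(\cdot)$ are absolute.

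\smallskip
\noindent{\bf Concave Networked Games: }
A \emph{concave game} on $n\ge2$ agents consists of the following:
\begin{enumerate}
\item An \emph{externality network} $W=(w_{ij})$ with $w_{ij}\ge0$, $w_{jj}=0$, and $\sum_i w_{ij}=1$ for all $j$. Here $w_{ij}$ is the share of $i$ in what $j$ receives.\footnote{An agent who is affected by nobody can be given an arbitrary column and a payoff that ignores it.} An undirected graph $H$ with degrees $d_j\ge1$ is identified with the network in which $w_{ij}=1/d_j$ for all neighbors $i$ of $j$.
\item An investment $x_i\in[0,1]$ chosen by each agent $i$. Under the profile $x$, agent $j$ receives $y_j(x)=\sum_i w_{ij}x_i$.
\item A concave, continuously differentiable function $u_j:[0,1]^2\to[0,1]$ for each $j$. Her egocentric payoff is $u_j(x_j,y_j(x))$, which we abbreviate to $u_j(x)$.
\end{enumerate}
The game is a \emph{concave public goods game} if each $u_j$ is non-decreasing in its second argument. The usual example is a concave benefit minus a convex cost. Welfare is $\SW(x)=\sum_j u_j(x)$, and
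\[
\loss(x)=\max_z\SW(z)-\SW(x).
\]

\noindent{\bf Altruism: }
An \emph{altruism network} is a non-negative matrix $A=(a_{ij})$ with zero diagonal. Agent $i$ maximizes
\[
U_i(x)=u_i(x)+\sum_j a_{ij}u_j(x).
\]
We call $j$ a \emph{friend} of $i$ if $a_{ij}>0$. The \emph{average degree} of $A$ is the number of its positive entries divided by $n$. \emph{Full altruism} means $a_{ij}=1$ for all $i\ne j$.

Incentives depend on $A$ only through the \emph{perceived externalities} $B=(b_{ij})$, where $b_{ij}=a_{ij}w_{ij}$. In particular, ties to agents whom one does not affect play no role. We write $\beta_i=\sum_j b_{ij}$ and $\hy_j(x)=\sum_i b_{ij}x_i$, so that
\begin{equation}\label{eq:adjoint}
\sum_i x_i(Bq)_i=\sum_j q_j\hy_j(x)\qquad\text{for all vectors }x,q.
\end{equation}
At a profile $x$, let $s_j$ and $p_j$ be the partial derivatives of $u_j$ in its first and second arguments. We call $p_j$ the \emph{marginal benefit} of $j$. With $t=Bp$, we have $\partial U_i/\partial x_i=s_i+t_i$. Boundedness and concavity give, for all $\xi,\zeta\in[0,1]$,
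\begin{equation}\label{eq:tangent}
-1\le u_j(\xi,\zeta)-u_j(x)\le s_j(\xi-x_j)+p_j(\zeta-y_j(x)).
\end{equation}

\noindent{\bf Equilibria: }
Since $U_i$ is continuous and concave, a pure-strategy Nash equilibrium (PSNE) always exists \citep{Rosen}. We call a distribution over profiles \emph{stable} if
\begin{equation}\label{eq:stable}
\E\big[(s_i+t_i)(\xi-x_i)\big]\le0\qquad\text{for all $i$ and all }\xi\in[0,1].
\end{equation}
Every correlated equilibrium, and hence every pure or mixed Nash equilibrium, is stable. To see this, consider the deviation $x_i\mapsto x_i+\lambda(\xi-x_i)$ and let $\lambda\downarrow0$. If all agents run projected gradient ascent with step size $1/\sqrt m$ in round $m$, then the regret bound of \citet{Zin} shows that every limit point of the empirical distribution of play is stable as well.

\section{Designing Altruism Without Knowing Payoffs}

A contact network can often be measured. Costs and benefits are much harder to observe, and they differ from one public good to the next, while social ties persist. This leads to the following problem.

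\begin{definition}[Universal Altruism Design]
\textbf{Given:} an externality network $W$ and $\epsilon>0$.
\textbf{Goal:} find an altruism network of small average degree such that, in every concave public goods game on $W$, every PSNE has loss at most $\epsilon n$.
\end{definition}

The problem is always feasible. If $a_{ij}=1$ whenever $w_{ij}>0$, then $\partial U_i/\partial x_i=\partial\SW/\partial x_i$, so every PSNE maximizes the concave function $\SW$. This solution can have average degree $n-1$.

\section{An Exact Formula for Bounded Marginal Benefits}\label{sec:exact}

We start with an easier class of games, for which the loss of every altruism network can be determined exactly. Define
\[
D(A)=\max_{p\in[0,1]^n}\|(B-W)p\|_1 .
\]
This is within a factor of $2$ of the cut norm $\max_{I,J}\big|\sum_{i\in I,j\in J}(b_{ij}-w_{ij})\big|$ of \citet{FK}.

\begin{proposition}\label{pr:exact}
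Replace the requirement that payoffs lie in $[0,1]$ by the requirement that marginal benefits lie in $[0,1]$. Then, for all $W$ and $A$, the largest loss of a PSNE of a concave game is exactly $D(A)$. So is the largest expected loss of a stable distribution.
\end{proposition}

\begin{proof}
Let $z$ be optimal. Summing the upper bound in \eqref{eq:tangent}, which uses only concavity, gives
\[
\loss(x)\le\sum_i(s_i+t_i)(z_i-x_i)+\sum_i((W-B)p)_i\,(z_i-x_i).
\]
The first sum has non-positive expectation by \eqref{eq:stable}, and the second is at most $D(A)$. Conversely, take $p$ attaining $D(A)$ and let $u_i=p_iy_i-(Bp)_ix_i$. Every profile is a PSNE, and $\SW(x)=\sum_i((W-B)p)_ix_i$ ranges over an interval of length $D(A)$.
\end{proof}

In our model, however, the marginal benefit of an agent who receives little can be arbitrarily large. Already the benefit $1-e^{-N}$, where $N$ is the total investment of $d$ neighbors, has $p_j=d$ at zero. A small value of $D(A)$ then gives no protection.

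To see this, take $m^2$ centers, each with $m$ private leaves, and $m^2$ hubs adjacent to all centers. Start from full altruism, remove the altruism of hubs toward centers, and give each leaf weight $m+1$ toward her center. Only the centers' columns of $B$ change, and they still sum to $1$. Hence $D(A)\le2m^2\le2n/m$. Give centers the payoff $1-e^{-my_j}$ and all others the payoff $1-x_j/3$. It is a PSNE for exactly the leaves to invest fully, because each leaf then has $t_i=e^{-m/(m+1)}>1/3$. Letting the hubs invest instead would serve the centers better and save $(m^3-m^2)/3=(1/3-o(1))n$.

In this example, a few agents in great need cause a large part of society to over-invest. A sparse network with large weights seems especially exposed to this danger, and ruling it out is the main difficulty below.

\section{Sparse Altruism Networks}

We first show what no sparse network can achieve, allowing asymmetric altruism. We then match this bound with a symmetric network.

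\subsection{A Lower Bound for Asymmetric Altruism}

\begin{theorem}\label{th:lower}
Let $H$ be any $d$-regular graph and $A$ any altruism network. For each of the following bounds, there is a public goods game on $H$ with affine payoffs in $[0,1]$, in which every agent has a strictly dominant strategy and the loss is at least that bound:
\begin{enumerate}
\item $n/(256\sqrt k)$, provided that $A$ has average degree at most $k$ and $1\le k\le d/256$;
\item $\frac18\sum_i\min\{1,|\beta_i-1|\}$.
\end{enumerate}
The same holds if investments are restricted to $\{0,1\}$.
\end{theorem}

This theorem and the later ones are proved in the Supplementary Material. The second bound addresses limited capacity, since $d\beta_i$ is the total weight that $i$ places on her neighbors. If this total is capped at $K\le d$, the worst-case loss is at least $(1-K/d)n/8$, however the weight is distributed. A good sparse network must therefore have strong ties.

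\subsection{An Optimal Construction with Symmetric Altruism}

Fix $k\ge1$. We give each agent a \emph{rate} $\kappa_j$, defined by the PageRank-type system
\begin{equation}\label{eq:rates}
\kappa_j=k+\tfrac12\sum_i w_{ji}\kappa_i .
\end{equation}
Its solution is $\kappa=k\sum_{m\ge0}2^{-m}W^m\one$. Hence $\kappa_j\ge k$, and $\sum_j\kappa_j=2kn$ because the columns of $W$ sum to $1$. Independently for each unordered pair $\{i,j\}$, create a tie with probability
\[
\pi_{ij}=\min\{1,\ \kappa_jw_{ij}+\kappa_iw_{ji}\}.
\]
If the tie is created, set $a_{ij}=a_{ji}=1/\pi_{ij}$. We call this random network $A(k)$. It can be sampled in polynomial time from $W$ alone. On a $d$-regular graph it keeps each edge with probability $\min\{1,4k/d\}$, and all ties have the same weight.

\begin{theorem}\label{th:main}
Let $W$ be any externality network and let $k\ge1$. With probability at least $1/2$, the symmetric network $A(k)$ has average degree at most $40k$ and has both of the following properties.
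\begin{enumerate}
\item In every concave public goods game on $W$, every PSNE has loss $O(n/\sqrt k)$.
\item In every concave game on $W$, every stable distribution, and in particular every correlated equilibrium, has expected loss $O\big(n/\sqrt k+(n\log n)/k\big)$.
\end{enumerate}
\end{theorem}

The game may be chosen after the network has been sampled.

The proof rests on two consequences of bounded payoffs. First, $p_jy_j(x)\le1$, so a marginal benefit is large only when the agent receives little. In that case the sample $\hy_j(x)$ has small variance. We turn this into a bound on $\sum_jp_j|\hy_j(x)-y_j(x)|$ for all $x$ simultaneously. For this, a plain union bound over profiles is too weak, because the upper tails are not Gaussian.

Second, $t_i(1-x_i)\le1$ at a PSNE, so an agent with a strong incentive invests at least $1/2$. An agent $j$ with an enormous marginal benefit thus has friends who invest heavily although her neighbors as a whole do not. The sample can be this unrepresentative for only a few agents. The rates \eqref{eq:rates} ensure that these agents have few friends in total, even though ties are reciprocal.

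\subsection{Binary Investments}\label{sec:binary}

We now return to the setting of \citet{YKV}. Investments are in $\{0,1\}$, and payoffs depend on the number $n_j$ of investing neighbors in a graph $H$. A binary game is \emph{separable} if $u_j=\phi_j(n_j)-\theta_jx_j$, where $\phi_j$ is non-decreasing, $\theta_j$ is real, and all payoffs lie in $[0,1]$. Loss is measured against the best binary profile. Without diminishing returns, sparse networks fail.

\begin{proposition}\label{pr:threshold}
Let $H$ be a clique on an even number $n$ of agents, and let $A$ have average degree at most $k$. There is a separable binary game in which every PSNE has loss at least $n/8-3k$.
\end{proposition}

Let $\Delta_j(m)=\phi_j(m+1)-\phi_j(m)$. A separable game is \emph{concave with curvature $\gamma$} if
\[
0\le\Delta_j(m-1)-\Delta_j(m)\le\gamma/d_j\qquad\text{for all $j$ and }1\le m\le d_j-1 .
\]
Linear benefits with arbitrary slopes have $\gamma=0$. If $\phi_j(m)=\psi_j(m/d_j)$ with $\psi_j$ concave, it is enough that $|\psi_j''|\le\gamma d_j$.

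\begin{theorem}\label{th:binary}
Let $H$ be any graph without isolated nodes and let $k\ge1$. With probability at least $1/2$, the network $A(k)$ has average degree at most $40k$ and has the following property. For every $\gamma\ge0$ and every separable binary game on $H$ that is concave with curvature $\gamma$, every pure or mixed Nash equilibrium has expected loss $O(n/\sqrt k+\gamma n)$.
\end{theorem}

Some dependence on $\gamma$ is needed even under full altruism. On $K_{d,d}$ with $d$ even, let $\phi_j(m)=1/2+\min\{m/d,1/2\}$, so that $\gamma=1$. On each side, give half of the agents cost $1/2$ and the others cost $1/4$. It is a PSNE for exactly the expensive agents to invest, and its loss is $n/8$.

In large neighborhoods, occasional mistakes make the curvature small automatically.

\begin{corollary}\label{cor:noise}
Let $H$ have minimum degree $d$, and consider any separable binary game with concave $\phi_j$. Suppose that each decision is reversed independently with probability $\sigma\in(0,1/2)$. Under the network of Theorem~\ref{th:binary}, every Nash equilibrium of this noisy game has expected welfare within $O\big(n/\sqrt k+n/\sqrt{\sigma^3d}\big)$ of the optimum of the noisy game.
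\end{corollary}

\section{Conclusion}

We determined how many altruistic ties a principal needs when he knows only the externality network. For concave public goods games with payoffs in $[0,1]$, an average of $\Theta(1/\epsilon^2)$ ties per agent is sufficient, and in the worst case necessary, to keep all pure equilibria within $\epsilon$ of the optimal welfare per agent. Requiring ties to be reciprocal costs only a constant factor in this bound.

Several questions remain. We do not know whether the logarithmic term for correlated equilibria and mixed externalities is necessary. Our lower bound uses the principal's ignorance of the payoffs, and a principal who knows them might control all equilibria with fewer ties. Finally, our construction is randomized, and we have no efficient way to certify a given sample. A deterministic construction would remove this gap.

\begin{thebibliography}{99}\small
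\setlength{\itemsep}{0pt}
\bibitem[Anagnostopoulos et al.(2015)]{ABKS} A.~Anagnostopoulos, L.~Becchetti, B.~de Keijzer, and G.~Sch\"afer. Inefficiency of games with social context. \emph{Theory of Computing Systems}, 57, 2015.
\bibitem[Apt and Sch\"afer(2014)]{AS} K.~Apt and G.~Sch\"afer. Selfishness level of strategic games. \emph{Journal of Artificial Intelligence Research}, 49, 2014.
\bibitem[Bansal et al.(2019)]{BST} N.~Bansal, O.~Svensson, and L.~Trevisan. New notions and constructions of sparsification for graphs and hypergraphs. In \emph{FOCS}, 2019.
\bibitem[Batson et al.(2012)]{BSS} J.~Batson, D.~Spielman, and N.~Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM Journal on Computing}, 41, 2012.
\bibitem[Bencz\'ur and Karger(1996)]{BenK} A.~Bencz\'ur and D.~Karger. Approximating $s$-$t$ minimum cuts in $\tilde O(n^2)$ time. In \emph{STOC}, 1996.
\bibitem[Bramoull\'e and Kranton(2007)]{BK} Y.~Bramoull\'e and R.~Kranton. Public goods in networks. \emph{Journal of Economic Theory}, 135, 2007.
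\bibitem[Chen et al.(2014)]{CKKS} P.-A.~Chen, B.~de Keijzer, D.~Kempe, and G.~Sch\"afer. Altruism and its impact on the price of anarchy. \emph{ACM Transactions on Economics and Computation}, 2, 2014.
\bibitem[Feige and Ofek(2005)]{FO} U.~Feige and E.~Ofek. Spectral techniques applied to sparse random graphs. \emph{Random Structures \& Algorithms}, 27, 2005.
\bibitem[Friedman et al.(1989)]{FKS} J.~Friedman, J.~Kahn, and E.~Szemer\'edi. On the second eigenvalue of random regular graphs. In \emph{STOC}, 1989.
\bibitem[Frieze and Kannan(1999)]{FK} A.~Frieze and R.~Kannan. Quick approximation to matrices and applications. \emph{Combinatorica}, 19, 1999.
\bibitem[Kuznetsov and Schmid(2010)]{KS} P.~Kuznetsov and S.~Schmid. Towards network games with social preferences. arXiv:1001.5134, 2010.
\bibitem[Ledyard(1995)]{Led} J.~Ledyard. Public goods: A survey of experimental research. In \emph{Handbook of Experimental Economics}. Princeton University Press, 1995.
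\bibitem[Maiti and Dey(2022)]{MD} A.~Maiti and P.~Dey. On binary networked public goods game with altruism. arXiv:2205.00442, 2022.
\bibitem[Parise and Ozdaglar(2023)]{PO} F.~Parise and A.~Ozdaglar. Graphon games: A statistical framework for network games and interventions. \emph{Econometrica}, 91, 2023.
\bibitem[Rahn and Sch\"afer(2013)]{RS13} M.~Rahn and G.~Sch\"afer. Bounding the inefficiency of altruism through social contribution games. In \emph{WINE}, 2013.
\bibitem[Rosen(1965)]{Rosen} J.~B. Rosen. Existence and uniqueness of equilibrium points for concave $n$-person games. \emph{Econometrica}, 33, 1965.
\bibitem[Roughgarden and Schoppmann(2015)]{RSch} T.~Roughgarden and F.~Schoppmann. Local smoothness and the price of anarchy in splittable congestion games. \emph{Journal of Economic Theory}, 156, 2015.
\bibitem[Szarek(1976)]{Sz} S.~Szarek. On the best constants in the Khinchin inequality. \emph{Studia Mathematica}, 58, 1976.
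\bibitem[Willis et al.(2024)]{WDLL} R.~Willis, Y.~Du, J.~Leibo, and M.~Luck. Resolving social dilemmas with minimal reward transfer. \emph{Autonomous Agents and Multi-Agent Systems}, 38, 2024.
\bibitem[Yu et al.(2021)]{YKV} S.~Yu, D.~Kempe, and Y.~Vorobeychik. Altruism design in networked public goods games. In \emph{IJCAI}, 2021. arXiv:2105.00505.
\bibitem[Zhang et al.(2025)]{Zhang} B.~H. Zhang, I.~Anagnostides, E.~Tewolde, R.~E. Berker, G.~Farina, V.~Conitzer, and T.~Sandholm. Expected variational inequalities. arXiv:2502.18605, 2025.
\bibitem[Zinkevich(2003)]{Zin} M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In \emph{ICML}, 2003.
\end{thebibliography}

\newpage
\appendix
\section*{Supplementary Material}

\section{Proof of Theorem~\ref{th:lower}}

For $p,c\in[0,1]^n$, consider the payoffs $u_i=(1+p_iy_i-c_ix_i)/2$. Put $t=Bp$, $\bar t_i=\min\{1,t_i\}$, and $t^*=Wp$. Since $H$ is regular, $t_i^*\in[0,1]$. The slope of $U_i$ in $x_i$ is $(t_i-c_i)/2$, and the slope of $\SW$ in $x_i$ is $(t_i^*-c_i)/2$.

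If $\bar t_i\ne t_i^*$, set $c_i=(\bar t_i+t_i^*)/2$. The two slopes are then non-zero and have opposite signs. Otherwise choose any $c_i\ne t_i$. Every agent has a strictly dominant strategy in $\{0,1\}$, and the resulting profile satisfies
\begin{equation}\label{eq:lower}
\loss\ge\tfrac14\sum_i|\bar t_i-t_i^*| .
\end{equation}
Welfare is affine, so this also holds for binary investments. Taking $p=\frac12\one$ gives the second bound.

For the first bound, draw $p$ uniformly from $\{0,1\}^n$. At least $n/2$ agents have at most $2k$ friends. We claim that each such agent $i$ has $\E|\bar t_i-1/2|\ge1/(16\sqrt k)$. Note that $t_i\in[0,\beta_i]$ is distributed symmetrically around $\beta_i/2$.
\begin{itemize}
\item If $\beta_i\le1/2$, then $\E\bar t_i\le1/4$, so the expectation is at least $1/4$.
\item If $\beta_i\ge3/2$, then $\bar t_i\ge3/4$ with probability at least $1/2$, so the expectation is at least $1/8$.
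\item Otherwise $t_i\le3/2$, and thus $|\bar t_i-1/2|\ge|t_i-1/2|/2$. Khinchin's inequality states that $\E|\sum_j\pm b_{ij}|\ge(\sum_jb_{ij}^2/2)^{1/2}$ for independent uniform signs \citep{Sz}. Since $\beta_i/2$ is a median of $t_i$,
\[
\E|t_i-\tfrac12|\ge\E|t_i-\tfrac{\beta_i}2|\ge\frac1{2\sqrt2}\Big(\sum_jb_{ij}^2\Big)^{1/2}\ge\frac{\beta_i}{4\sqrt k}\ge\frac1{8\sqrt k}.
\]
\end{itemize}
This proves the claim. On the other hand, $t_i^*$ has mean $1/2$ and variance $1/(4d)$, so $\E|t_i^*-1/2|\le1/(32\sqrt k)$. The right-hand side of \eqref{eq:lower} therefore has expectation at least $n/(256\sqrt k)$, and some $p$ achieves this. \qed

\section{Proof of Theorem~\ref{th:main}}

We first prove an inequality for random matrices, and then derive from it the properties of $A(k)$ that we need. The two parts of the theorem follow deterministically from these properties.

\subsection{A Uniform Chi-Square Inequality}

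We write $v_+=\max\{v,0\}$.

\begin{lemma}\label{lem:chi}
Let $Z_{ij}$, for $1\le i,j\le n$, be independent random variables in $[0,1]$ with means $\mu_{ij}$. Put $Z_j(x)=\sum_iZ_{ij}x_i$ and $\mu_j(x)=\sum_i\mu_{ij}x_i$. Let $0<\delta\le1$ and $h=128+16\log_2(1/\delta)$. Then
\[
\E\max_{x\in[0,1]^n}\sum_j\frac{\big(|Z_j(x)-\mu_j(x)|-h\big)_+^2}{\delta+\mu_j(x)}\le300\,n .
\]
\end{lemma}

\begin{proof}
The function $(v,m)\mapsto v^2/m$ is jointly convex for $m>0$ and non-decreasing in $v\ge0$. Hence each summand is convex in $x$, and the maximum is attained at the indicator vector of a set $I$ of rows. Write $Z(I,J)=\sum_{i\in I,j\in J}Z_{ij}$, and define $\mu(I,J)$ likewise; we omit braces around singletons. Given $I$, let
\[
\rho_j=\frac{Z(I,j)}{\delta+\mu(I,j)} .
\]
Column $j$ is \emph{light} if $\rho_j<16$. It is \emph{heavy} if $\rho_j\ge16$ and $Z(I,j)>h$. All other columns contribute zero.

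\smallskip
\noindent\emph{Light columns.}
Fix $I$ and $j$, and abbreviate $Z=Z(I,j)$ and $\mu=\mu(I,j)$. Let $Y_j=(Z-\mu)^2/(\delta+\mu)$ if $j$ is light, and $Y_j=0$ otherwise. For $v>0$, put $\lambda=\sqrt{v(\delta+\mu)}$. The event $Y_j\ge v$ implies $\lambda\le|Z-\mu|\le16(\delta+\mu)$. So either this event is empty, or Bernstein's inequality gives
\[
\Pr[Y_j\ge v]\le2\exp\Big(-\frac{\lambda^2}{2\mu+2\lambda}\Big)\le2e^{-v/34}.
\]
Integrating yields $\E e^{Y_j/68}\le3$. The columns are independent and there are $2^n$ sets $I$. By Jensen's inequality,
\[
\E\max_I\sum_jY_j\le68\ln(2^n3^n)\le122\,n .
\]

\noindent\emph{Heavy columns: a bound that does not involve $I$.}
For heavy columns, we take the union bound over sets of columns instead of sets of rows. Let $L=\max\{4,\lceil\log_2(n/\delta)\rceil\}$. For $4\le\ell\le L$ and any fixed tuple $(J_\ell,\dots,J_L)$ of disjoint sets of columns, define
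\[
S_{i\ell}=\sum_{m=\ell}^L2^m\mu(i,J_m),\qquad
X_\ell=\sum_{i=1}^n\Big(Z(i,J_\ell)-\frac{S_{i\ell}}4\Big)_+,\qquad
M_\ell=2\sum_{i=1}^n\mu(i,J_\ell)\,e^{-S_{i\ell}/8}.
\]
Consider one row, and abbreviate $Z=Z(i,J_\ell)$, $\mu=\mu(i,J_\ell)$ and $S=S_{i\ell}$. We have $\mu\le S/16$ and $\E e^Z\le e^{(e-1)\mu}\le e^{2\mu}$. Also, $e^{(Z-S/4)_+}\le1+e^{-S/4}(e^Z-1)$. Therefore
\[
\E e^{(Z-S/4)_+}\le1+e^{-S/4}\cdot2\mu e^{2\mu}\le1+2\mu e^{-S/8}.
\]
The rows are independent, so $\E e^{X_\ell-M_\ell}\le1$. Now let
\[
G_\ell=\max_{(J_\ell,\dots,J_L)}\Big(X_\ell-M_\ell-\sum_{m=\ell}^Lm|J_m|\Big).
\]
Summing over all tuples gives
\[
\E e^{G_\ell}\le\sum_{(J_\ell,\dots,J_L)}e^{-\sum_mm|J_m|}=\Big(1+\sum_{m=\ell}^Le^{-m}\Big)^n\le\exp(2ne^{-\ell}).
\]
Thus $\E G_\ell\le2ne^{-\ell}$, and $G=\sum_{\ell=4}^L2^\ell G_\ell$ satisfies $\E G\le2n\sum_{\ell\ge4}(2/e)^\ell\le3n$.

\smallskip
\noindent\emph{Heavy columns: applying the bound.}
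Fix any outcome and any $I$. Let $J_m$ be the set of heavy columns with $2^m\le\rho_j<2^{m+1}$. Since $\rho_j\le n/\delta$, the sets $J_4,\dots,J_L$ contain all heavy columns. A heavy column contributes at most $\rho_jZ(I,j)$. So together they contribute at most $2T$, where
\[
T=\sum_{m=4}^L2^mZ(I,J_m).
\]
For $j\in J_m$ we have $2^m\mu(I,j)\le Z(I,j)$. We also have
\[
m\le\log_2Z(I,j)+\log_2(1/\delta)\le Z(I,j)/8,
\]
because $Z(I,j)>h$ makes each logarithm at most $Z(I,j)/16$. Evaluating $X_\ell$ and $M_\ell$ at these sets, we obtain
\begin{align*}
Z(I,J_\ell)\le X_\ell+\frac14\sum_{i\in I}S_{i\ell}
&\le G_\ell+M_\ell+\sum_{m\ge\ell}\Big(m|J_m|+\frac{2^m\mu(I,J_m)}4\Big)\\
&\le G_\ell+M_\ell+\frac38\sum_{m\ge\ell}Z(I,J_m).
\end{align*}
Multiply by $2^\ell$ and sum over $\ell$. As $\sum_{\ell\le m}2^\ell\le2^{m+1}$, this gives $T\le G+\sum_\ell2^\ell M_\ell+\frac34T$. With $S_{i,L+1}=0$,
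\[
\sum_\ell2^\ell M_\ell=2\sum_i\sum_\ell(S_{i\ell}-S_{i,\ell+1})\,e^{-S_{i\ell}/8}\le2n\int_0^\infty e^{-v/8}\,dv=16n .
\]
Hence $2T\le8G+128n$ for every $I$. The maximum contribution of heavy columns has expectation at most $152n$. Adding the light columns completes the proof.
\end{proof}

\subsection{Properties of the Sampled Network}

Call agent $j$ \emph{typical} if she has at most $6\kappa_j$ friends and $\hy_j(\one)\ge1/2$. Put
\[
\eta=\frac{700}{\sqrt k},\qquad\eta'=\eta+\frac{32\log_2(10n^2)}k .
\]

\begin{lemma}\label{lem:good}
With probability at least $1/2$, the network $A(k)$ has all of the following properties.
\begin{enumerate}
\item[(a)] Its average degree is at most $40k$.
\item[(b)] The atypical agents and their friends number $O(n/k)$. If $k\ge8\ln(40n)$, all agents are typical.
\item[(c)] For all $x\in[0,1]^n$ and $q\ge0$ such that $q_jy_j(x)\le3$ and $q_j\le48\kappa_j$ for all $j$,
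\[
\sum_jq_j\,|\hy_j(x)-y_j(x)|\le\eta\,(n+\|q\|_1).
\]
\item[(d)] Property (c) holds without the condition $q_j\le48\kappa_j$ if $\eta$ is replaced by $\eta'$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\E b_{ij}=w_{ij}$. If $\pi_{ij}=1$, then $b_{ij}=w_{ij}$ with certainty. Otherwise $\kappa_jb_{ij}\in[0,1]$.

(a) Let $f_j$ be the number of friends of $j$. By \eqref{eq:rates},
\[
\E f_j\le\kappa_j+\sum_i\kappa_iw_{ji}=3\kappa_j-2k .
\]
These bounds sum to $4kn$. By Markov's inequality, (a) fails with probability at most $1/10$.

(b) Chernoff bounds give $\Pr[f_j>6\kappa_j]\le e^{-\kappa_j}$ and $\Pr[\kappa_j\hy_j(\one)<\kappa_j/2]\le e^{-\kappa_j/8}$. So $j$ is atypical with probability at most $2e^{-\kappa_j/8}$. Since $\E(1+f_j)^2\le25\kappa_j^2$, the Cauchy--Schwarz inequality gives
\[
\E\sum_{j\text{ atypical}}(1+f_j)\le\sum_j5\sqrt2\,\kappa_je^{-\kappa_j/16}=O(n/k).
\]
With a suitable constant, the first claim fails with probability at most $1/10$. By a union bound, the second fails with probability at most $1/20$.

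(c) The entries $b_{ij}$ and $b_{ji}$ are dependent, so we use two matrices. Let $Z^1_{ij}=\kappa_jb_{ij}$ if $i<j$ and $\pi_{ij}<1$, and let $Z^1_{ij}=0$ otherwise. Define $Z^2$ in the same way for $i>j$. Each matrix has independent entries in $[0,1]$. Their means satisfy $\mu_j^1(x),\mu_j^2(x)\le\kappa_jy_j(x)$, and
\[
\kappa_j(\hy_j(x)-y_j(x))=(Z^1_j(x)-\mu^1_j(x))+(Z^2_j(x)-\mu^2_j(x)).
\]
Fix $\delta$ and the corresponding $h$. By Lemma~\ref{lem:chi}, the two maxima sum to at most $6000n$, except with probability $1/10$. In that case, for every $x$, the numbers $v_j=(\kappa_j|\hy_j(x)-y_j(x)|-2h)_+$ satisfy
\[
\sum_j\frac{v_j^2}{\delta+\kappa_jy_j(x)}\le12000\,n .
\]
Suppose that $q_jy_j(x)\le3$ and $q_j\le48\kappa_j/\delta$ for all $j$. Then $(q_j/\kappa_j)^2(\delta+\kappa_jy_j(x))\le51q_j/k$. By Cauchy--Schwarz,
\begin{equation}\label{eq:weighted}
\sum_jq_j|\hy_j(x)-y_j(x)|\le\frac{2h\|q\|_1}k+\sqrt{\frac{12000\cdot51\,n\|q\|_1}k}\le\Big(\frac{2h}k+\frac{400}{\sqrt k}\Big)(n+\|q\|_1).
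\end{equation}
For $\delta=1$, this gives (c).

(d) Apply the same argument with $\delta=1/(10n^2)$, for which the factor in \eqref{eq:weighted} is at most $\eta'$. Except with probability $1/20$, no pair with $\pi_{ij}<\delta$ is tied, and then $\hy_j(x)\le y_j(x)/\delta$ for all $j$ and $x$. A column with $q_j>48\kappa_j/\delta$ has $y_j(x)\le3/q_j<\delta/k$. Hence $|\hy_j(x)-y_j(x)|\le1/k$, and the column contributes at most $\eta'q_j$. The remaining columns are covered by \eqref{eq:weighted}.

The failure probabilities sum to at most $4\cdot\frac1{10}+2\cdot\frac1{20}=\frac12$.
\end{proof}

From now on, fix a network with properties (a)--(d).

\subsection{Pure Equilibria of Public Goods Games}

\begin{lemma}\label{lem:prices}
Let $x,z\in[0,1]^n$, $p\ge0$ and $t=Bp$. Suppose that $p_jy_j(x)\le1$ and $t_j(1-x_j)\le1$ for all $j$. Then
\[
\sum_j\min\big\{1,\ p_j(y_j(z)-y_j(x))+t_j(x_j-z_j)\big\}\le O(n/\sqrt k).
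\]
\end{lemma}

\begin{proof}
The sum is at most $n$, so we may assume that $\eta\le1/20$.

Call $j$ \emph{needy} if she is typical and $p_j>48\kappa_j$. We first show that needy agents have few friends in total. A needy agent $j$ has at most $6\kappa_j$ friends. Those with $b_{ij}<1/(24\kappa_j)$ therefore contribute at most $1/4$ to $\sum_ib_{ij}\ge1/2$. Each remaining friend has $t_i\ge b_{ij}p_j>2$, and so $x_i\ge1/2$. Thus $\hy_j(x)\ge1/8$. But $y_j(x)\le1/p_j\le1/48$, so $\hy_j(x)-y_j(x)\ge1/10$.

Apply (c) to the vector $q'$ with $q'_j=48\kappa_j$ for needy $j$ and $q'_j=0$ otherwise. We get $\|q'\|_1/10\le\eta(n+\|q'\|_1)$, and hence $\|q'\|_1\le20\eta n$. The needy agents and their friends number at most $\sum_{j\text{ needy}}(1+6\kappa_j)\le\|q'\|_1$. Let $F$ consist of all agents who are needy or atypical, together with their friends. By (b), $|F|=O(n/\sqrt k)$.

Next, set $q_j=0$ if $j$ is needy or atypical, and $q_j=p_j$ otherwise. Let $\tau=Bq$. Then $q\le p$ and $\tau\le t$, with equality in all coordinates outside $F$. Moreover, $q_j\le48\kappa_j$. By typicality, \eqref{eq:adjoint} and (c),
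\[
\frac{\|q\|_1}2\le\sum_jq_j\hy_j(\one)=\sum_i\tau_i(1-x_i)+\sum_jq_j\hy_j(x)\le2n+\eta(n+\|q\|_1).
\]
Therefore $\|q\|_1\le5n$.

Finally, let $r_j=\min\{q_j,3/y_j(z)\}$, where $3/0=\infty$. We claim that the $j$th summand in the lemma is at most
\[
r_jy_j(z)-q_jy_j(x)+\tau_j(x_j-z_j)+3\cdot\one[j\in F].
\]
The two middle terms are each at least $-1$. So the expression is at least $1$ if $j\in F$ or $r_jy_j(z)=3$. In all other cases $r_j=q_j=p_j$ and $\tau_j=t_j$, and the claim is immediate. Summing over $j$, and using \eqref{eq:adjoint} and $r\le q$, bounds the total by
\[
\sum_jq_j\big(\hy_j(x)-y_j(x)\big)+\sum_jr_j\big(y_j(z)-\hy_j(z)\big)+3|F| .
\]
By (c), each of the two sums is at most $6\eta n$.
\end{proof}

To prove part~1, let $x$ be a PSNE of a concave public goods game, so that $p\ge0$. Combining \eqref{eq:tangent} and \eqref{eq:stable} gives
\[
-1\le u_j(\xi,\zeta)-u_j(x)\le p_j(\zeta-y_j(x))+t_j(x_j-\xi)\qquad\text{for all }\xi,\zeta\in[0,1].
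\]
The choices $(\xi,\zeta)=(x_j,0)$ and $(\xi,\zeta)=(1,y_j(x))$ give the two hypotheses of Lemma~\ref{lem:prices}. Now let $z$ be optimal and choose $(\xi,\zeta)=(z_j,y_j(z))$. Since also $u_j(z)-u_j(x)\le1$, the loss is at most the sum in that lemma. \qed

\subsection{Stable Distributions of Concave Games}

For part~2, we may assume that $\eta'\le1/20$, since the loss never exceeds $n$. Then $k\ge8\ln(40n)$, so all agents are typical.

Fix an arbitrary profile $x$ with its vectors $s,p,t$, and let $q_j=|p_j|$. For any profile $z$, let $z^j=z$ if $p_j\ge0$, and $z^j=\one-z$ otherwise. By linearity,
\[
p_j\big(y_j(z)-y_j(x)\big)=q_j\big(y_j(z^j)-y_j(x^j)\big),
\]
and the same holds for $\hy_j$. Inequality \eqref{eq:tangent} with $\xi=x_j$ and $\zeta\in\{0,1\}$ gives $q_jy_j(x^j)\le1$. With $\xi=z_j$ and $\zeta=y_j(x)$, it gives $s_j(z_j-x_j)\ge-1$.

Put $\Lambda=\eta'(2n+\|q\|_1)$. Applying (d) separately to the columns with $p_j\ge0$ and those with $p_j<0$ shows that, for every $z$,
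\begin{equation}\label{eq:signed}
\sum_jr_j|\hy_j(z^j)-y_j(z^j)|\le\Lambda\qquad\text{whenever $0\le r\le q$ and $r_jy_j(z^j)\le3$ for all $j$}.
\end{equation}
In particular, this applies to $z=x$ and $r=q$. Define
\[
R(z)=\sum_i(s_i+t_i)(z_i-x_i)=\sum_js_j(z_j-x_j)+\sum_jq_j\big(\hy_j(z^j)-\hy_j(x^j)\big).
\]

First take $z=\frac12\one$. Typicality gives $\hy_j(z^j)\ge1/4$, and \eqref{eq:signed} gives $\sum_jq_j\hy_j(x^j)\le n+\Lambda$. Hence
\begin{equation}\label{eq:half}
R(\tfrac12\one)\ge\tfrac14\|q\|_1-2n-\Lambda\ge\tfrac15\|q\|_1-2.1\,n .
\end{equation}

Next take $z$ optimal, and let $r_j=\min\{q_j,3/y_j(z^j)\}$. Then
\[
u_j(z)-u_j(x)\le s_j(z_j-x_j)+r_jy_j(z^j)-q_jy_j(x^j).
\]
If $r_j=q_j$, this is \eqref{eq:tangent}. Otherwise the right-hand side is at least $-1+3-1=1$. Summing over $j$, and using \eqref{eq:signed} twice together with $r\le q$, we obtain
\begin{equation}\label{eq:opt}
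\loss(x)\le R(z)+2\Lambda .
\end{equation}

Now draw $x$ from a stable distribution. By \eqref{eq:stable}, $\E R(z)\le0$ for every fixed $z$. So \eqref{eq:half} gives $\E\|q\|_1\le11n$, and \eqref{eq:opt} gives $\E\,\loss(x)\le26\,\eta'n$. \qed

\section{Proof of Proposition~\ref{pr:threshold}}

At least $n/2$ columns of $A$ have at most $2k$ positive entries. Number the agents so that these include $1,\dots,n/2$. Let $\phi_j(m)=\frac14+\frac34\cdot\one[m\ge j]$ for $j\le n/2$, let $\phi_j=\frac14$ for the other agents, and let all $\theta_j=\frac14$. If everyone invests, welfare is $3n/8$.

Consider a PSNE with $m$ investors. Each investor $i$ must be pivotal for a friend. That is, there is some $j\le n/2$ with $a_{ij}>0$ and $n_j=j$. On a clique $n_j\in\{m-1,m\}$, so at most two agents $j$ qualify, and therefore $m\le4k$. At most $m$ thresholds are met, so welfare is at most $n/4+3k$. \qed

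\section{Proofs of Theorem~\ref{th:binary} and Corollary~\ref{cor:noise}}

Fix a network with the properties in Lemma~\ref{lem:good}. We may assume that $\gamma\le1$. Consider a Nash equilibrium in which agent $i$ makes the random decision $X_i$, and let $x_i=\E X_i$. Let $N_j$ be the number of investing neighbors of $j$. Extend $\Delta_j$ by $\Delta_j(d_j)=\Delta_j(d_j-1)$, and put
\[
p_j=d_j\,\E\Delta_j(N_j),\qquad t=Bp .
\]
The function $\Delta_j$ is $(\gamma/d_j)$-Lipschitz, and the decisions are independent. Hence
\[
|\mathrm{Cov}(\Delta_j(N_j),N_j)|\le(\gamma/d_j)\,\mathrm{Var}(N_j)\le\gamma .
\]
By concavity, for every $m\in\{0,\dots,d_j\}$,
\begin{equation}\label{eq:binary}
\phi_j(m)-\E\phi_j(N_j)\le\E\big[\Delta_j(N_j)(m-N_j)\big]\le p_j\big(m/d_j-y_j(x)\big)+\gamma .
\end{equation}
The case $m=0$ gives $p_jy_j(x)\le2$.

Agent $i$'s expected gain from investing rather than not investing is $\sum_ja_{ij}\E\Delta_j(N_j-X_i)-\theta_i$, where the sum is over her neighbors. This gain lies between $t_i-\theta_i$ and $t_i+\gamma\beta_i-\theta_i$. So $x_i<1$ implies $t_i\le\theta_i\le1$, and $x_i>0$ implies $\theta_i\le t_i+\gamma\beta_i$. It follows that $t_i(1-x_i)\le1$ and that, for an optimal binary profile $z$,
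\[
\theta_i(x_i-z_i)\le t_i(x_i-z_i)+\gamma\beta_i .
\]
Together with \eqref{eq:binary} and the bound on payoffs, this yields
\[
u_j(z)-\E u_j(X)\le\min\big\{1,\ p_j(y_j(z)-y_j(x))+t_j(x_j-z_j)\big\}+\gamma(1+\beta_j).
\]
Apply Lemma~\ref{lem:prices} to $p/2$. Since $\min\{1,v\}\le2\min\{1,v/2\}$ for all real $v$, the minima sum to at most $O(n/\sqrt k)$. Property (c), applied to the all-ones profile and $q=\one$, gives $\sum_j\beta_j=\sum_j\hy_j(\one)=O(n)$. This proves the theorem. \qed

\medskip
For the corollary, regard the intended decisions as the strategies. The distribution of the number of $j$'s neighbors who actually invest depends only on the number who intend to. The noisy game is therefore separable, with non-decreasing benefits and payoffs in $[0,1]$. Each difference between consecutive marginal benefits of $j$ in this game equals
\[
(1-2\sigma)^2\,\E\big[\Delta_j(S)-\Delta_j(S+1)\big]\in[0,1],
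\]
where $S$ is a sum of $d_j-2$ independent Bernoulli variables, each with mean $\sigma$ or $1-\sigma$.

We show that this is $O((\sigma d_j)^{-3/2})$, which is trivial if $\sigma d_j\le2$. Otherwise let $m_0=\lceil\sigma(d_j-2)/2\rceil$. A Chernoff bound gives $\Pr[S<m_0]\le e^{-\sigma(d_j-2)/8}$. A sum of independent Bernoulli variables with total variance $v$ takes any given value with probability $O(v^{-1/2})$, which here is $O((\sigma d_j)^{-1/2})$. Finally, the non-negative differences $\Delta_j(m)-\Delta_j(m+1)$ with $m\ge m_0$ sum to at most $\Delta_j(m_0)\le1/m_0$. Combining the three estimates gives the claimed bound.

The noisy game is thus concave with curvature $O(1/\sqrt{\sigma^3d})$, and Theorem~\ref{th:binary} applies. \qed

\end{document}
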